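# Multiparty Equality with $n\ge(\log M)^5$ Nodes Costs $\frac n2\log M+O(n\log\log M)$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic equality testing among $n$ nodes with inputs in $\{1,\dots,M\}$, joined by private point-to-point links. Liang and Vaidya showed that $\frac n2\log M$ bits are necessary. Earlier protocols, based on Behrend's construction, exceed this by at least order $\sqrt{\log M}$ bits per node. We reduce the excess to $O(\log\log M)$ bits per node whenever $n\ge(\log M)^5$. For much larger networks, of size $M^{O(\log\log M)}$ and above, we reduce it to $\frac14\log\log M+O(1)$. The constant $\frac14$ is optimal within a restricted class of protocols, which we call sequential. For unrestricted protocols and $n\ge3$, we show that an excess of $1/6$ bit per node is unavoidable.

## 1 Introduction

This report concerns the multiparty equality function (MEQ),
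$$
EQ(x_1,\dots,x_n)=\begin{cases}0&\text{if }x_1=\dots=x_n,\\ 1&\text{otherwise,}\end{cases}
$$
where node $i$ holds $x_i\in\{1,\dots,M\}$ and $M\ge 2$. We ask how many bits each node needs when the network is large. Throughout, $\log$ has base 2, and the constants in $O(\cdot)$ depend on neither $n$ nor $M$.

### 1.1 Equality over Point-to-Point Links

Liang and Vaidya [12] introduced the problem. They placed its complexity between $\frac n2\log M$ and $(n-1)\log M$, gave a protocol with $1.840\log M+O(1)$ bits for three nodes, and left general $n$ and $M$ open.

The leading term has since been settled. For fixed $n$ it is $\frac n2\log M$, by work of Alon, Moitra and Sudakov [2] and of Brody and Håstad (see [1]). Alon, Efremenko and Sudakov [1] obtained the same leading term on a cycle. Their protocol uses Behrend's sets [4] and sends
$$
\tfrac n2\log M+O\big(n\sqrt{\log M\log n}+n\log n\big)
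$$
bits. In a large network one can run it on groups of about $\sqrt{\log M}$ nodes that have one node in common. This gives
$$
\tfrac n2\log M+O\big(n\sqrt{\log M\,\log\log M}\big),\tag{1}
$$
which is the best earlier bound we know of for large $n$. Esperet and Raymond [9] use the same construction in a local broadcast model.

### 1.2 The Second-Order Term

Call the amount by which a protocol's cost exceeds $\frac n2\log M$ its *excess*. We prove the following.

- For $n\ge3$, every protocol has excess at least $n/6$ (Theorem 1).
- Let $d$ be the least integer with $\binom d{\lfloor d/2\rfloor}\ge M$. For $n\ge d^d$, there is a protocol with excess at most $\frac n4\log\log M+O(n)$ (Theorem 2).
- For $n\ge(\log M)^5$, there is a protocol with excess at most $12\,n\log\log M+O(n)$ (Theorem 3).
- Every *sequential* protocol, as defined in Section 4, has excess at least $\frac n4\log\log M-O(n+\sqrt{\log M})$ (Theorem 4). The protocol of Theorem 2 is sequential, so it is optimal in this class up to $O(1)$ bits per node.

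So in large networks the lower bound of [12] can be raised by $\Omega(n)$, but by no more than $O(n\log\log M)$. The excess per node is exponentially smaller than in (1). Both protocols are explicit, take one round, and make no use of progression-free sets.

## 2 Models

We use the model of [12]. Every pair of nodes shares a private link. A protocol $P$ fixes in advance a sequence of steps, each with a sender and a receiver. The symbol sent in a step may depend on the sender's input and on everything the sender has received so far. If $S_l$ different symbols can occur in step $l$, the cost of the protocol is $C(P)=\sum_l\log S_l$.

## 3 Problem Definitions

In **MEQ-AD** (anyone detects), each node outputs a bit, and all these bits must be 0 exactly when the inputs are equal. In **MEQ-CD** (centralized detection), node $n$ must output $EQ(x_1,\dots,x_n)$. The least possible costs are $C_{AD}(n,M)$ and $C_{CD}(n,M)$. We work with MEQ-AD until Section 8.

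## 4 Comparison Protocols

A *comparison protocol* is a graph on the nodes in which each link $e$ has a function $f_e$ on $\{1,\dots,M\}$, taking $q_e\ge2$ distinct values. On the link $e=\{u,v\}$, node $u$ sends $f_e(x_u)$, and node $v$ reports a mismatch if this differs from $f_e(x_v)$. The cost is $\sum_e\log q_e$. Several comparisons between the same two nodes can be merged into one link at no extra cost.

Two values $x,y$ *agree* on $e$ if $f_e(x)=f_e(y)$. An input vector *passes* if no node reports a mismatch. Constant vectors always pass, and the protocol is *correct* if no other vector does. The following normal form is due to Liang and Vaidya [12, Lemmas 1 and 2]. We include a proof for completeness.

**Lemma 1.** *For every protocol $P$ that solves MEQ-AD, there is a correct comparison protocol of cost at most $C(P)$.*

**Proof.** Let $g_l(x)$ be the symbol sent in step $l$ when all inputs equal $x$. Have the sender and receiver of step $l$ compare $g_l$, omitting constant functions. This costs at most $C(P)$.

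Suppose $(x_1,\dots,x_n)$ passes, and run $P$ on it. By induction on the steps, each node $v$ receives exactly what it would receive on the input $(x_v,\dots,x_v)$. Hence all nodes output 0, and the inputs are equal. $\square$

Our protocols are assembled from pieces of a fixed size. A *block of size $N$* is a correct comparison protocol on $N+1$ nodes, one of which is called the *reference*. Its *rate* is its cost divided by $N$.

**Lemma 2.** *If there is a block of size $N$ and rate $\rho$ for $M$ values, then $C_{AD}(n,M)\le n\rho+N\log M$ for all $n\ge 2$.*

**Proof.** Divide nodes $1,\dots,n-1$ into groups of size $N$, with fewer than $N$ nodes left over. Each group runs the block with node $n$ as its reference. Each leftover node sends its whole input to node $n$. $\square$

A correct comparison protocol is *sequential* if, for every value $x$, the nodes can be ordered so that the following holds at each node $v$ except the first: the only value that agrees with $x$ on all links from $v$ to earlier nodes is $x$ itself. The order may depend on $x$. The protocol in which everybody sends its input to node $n$ is one example. If a block is sequential with the reference always first, then the protocol of Lemma 2 is sequential too.

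## 5 Lower Bound of the Complexity

Fix a correct comparison protocol of cost $C$, and put $k=\log M$. For each node $v$ define
$$
Q_v=\prod_{e\ni v}q_e,\qquad r_v=\log Q_v-k.
$$
Two different values cannot agree on all links at $v$. Otherwise we could give one of them to $v$ and the other to all remaining nodes, and this vector would pass. Hence
$$
r_v\ge0,\qquad \sum_v r_v=2C-nk.\tag{2}
$$
This is the lower bound of [12]. To improve it, we change the inputs of two adjacent nodes at once.

**Lemma 3.** *If $n\ge3$, then $r_u+r_v\ge1$ for every link $e=\{u,v\}$.*

**Proof.** Write $q=q_e$. For a value $x$, let $U(x)$ be the set of symbols $f_e(y)$, where $y$ ranges over the values that agree with $x$ on all other links at $u$. Define $V(x)$ in the same way at $v$.

Take a symbol in $U(x)\cap V(x)$, arising from $y$ at $u$ and from $y'$ at $v$. The vector that gives $y$ to $u$, $y'$ to $v$, and $x$ to everybody else passes. As $n\ge3$, we get $y=y'=x$. So the two sets share only $f_e(x)$, and $|U(x)|+|V(x)|\le q+1$. It follows that
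$$|U(x)|\,|V(x)|\le\lfloor(q+1)^2/4\rfloor\le q^2/2.$$

Classify the values by their symbols on the other links at $u$. There are at most $Q_u/q$ classes, and the class of $x$ has exactly $|U(x)|$ members. Thus $\sum_x1/|U(x)|\le Q_u/q$. By concavity of the logarithm,
$$
r_u\ \ge\ \log\Big(\frac1M\sum_x\frac q{|U(x)|}\Big)\ \ge\ \frac1M\sum_x\log\frac q{|U(x)|}.
$$
Adding the corresponding inequality for $v$ proves the lemma. $\square$

**Theorem 1.** *For $n\ge3$ and $k=\log M\ge 1$,*
$$
C_{AD}(n,M)\ \ge\ \frac{nk}2+\frac{nk}{4k+2}\ \ge\ \frac n2\log M+\frac n6 .
$$

**Proof.** By Lemma 1 it suffices to consider comparison protocols. Let $s_v=\min(r_v,1)$. Lemma 3 gives $s_u+s_v\ge1$ on every link. Using (2),
$$
C\le\sum_{e=\{u,v\}}(s_u+s_v)\log q_e=\sum_v s_v(k+r_v)\le(k+1)\sum_vr_v=(k+1)(2C-nk).
$$
Solving for $C$ gives the claim. $\square$

## 6 MEQ-AD($n,M$) on a Lattice

Consider first $M=6$, the main example of [12]. We encode the values as the six words of length 4 and weight 2.

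| $x$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $c(x)$ | 1100 | 1010 | 1001 | 0110 | 0101 | 0011 |

Each node will compare each of its four bits with just one other node. Every comparison serves two nodes, so the cost is about 2 bits per node. Repeating the optimal three-node protocol of [12] would cost $\frac12\log27>2.37$ bits per node.

For general $M$, let $d$ be the least integer with $\binom d{\lfloor d/2\rfloor}\ge M$. Since $\binom d{\lfloor d/2\rfloor}=\Theta(2^d/\sqrt d)$, we have
$$
d=\log M+\tfrac12\log\log M+O(1).\tag{3}
$$
Encode the values by distinct words $c(x)\in\{0,1\}^d$ of weight $\lfloor d/2\rfloor$. Such a word is identified by its ones alone, and also by its zeros alone. This is the familiar property of codes that detect one-directional errors [6, 11].

Fix an integer $w\ge1$. Let $\mathbf e_1,\dots,\mathbf e_{d-1}$ be the unit vectors of $\mathbb Z^{d-1}$, and let $\mathbf e_d=0$. Besides the reference, the block has two nodes $L_p$ and $R_p$ for each $p\in\{1,\dots,w\}^{d-1}$. The comparisons are as follows.

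- For $1\le i\le d$, nodes $L_p$ and $R_{p+\mathbf e_i}$ compare bit $i$ of their codewords, provided both nodes exist.
- A node that has no partner for bit $i$ compares that bit with the reference.

We prove correctness with a height function, an idea familiar from lozenge tilings [14].

**Lemma 4.** *These comparisons form a sequential block, with the reference always first. Its size is $2w^{d-1}$ and its rate is at most $\frac d2+\frac{d-1}{2w}$.*

**Proof.** Fix a value $x$ with codeword $c=(c_1,\dots,c_d)$, and let
$$h(p)=\sum_{i<d}(c_i-c_d)\,p_i.$$
Then $h(p+\mathbf e_i)-h(p)=c_i-c_d$ for all $i\le d$. Give $L_p$ the height $h(p)$, and give $R_p$ the height $h(p)+c_d-\frac12$. With this choice,
$$
\operatorname{height}(R_{p+\mathbf e_i})-\operatorname{height}(L_p)=c_i-\tfrac12 .
$$
Put the reference first, and list the other nodes by decreasing height, breaking ties arbitrarily.

Node $L_p$ compares every bit $i$ with $c_i=1$ against an earlier node. If $y$ agrees with $x$ on these bits, then $c(y)$ has a one wherever $c$ does. The weights are equal, so $y=x$. Likewise, node $R_p$ compares every bit $i$ with $c_i=0$ against an earlier node, and agreement on these bits also forces $y=x$. This is the ordering property.

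Now suppose an input vector passes, and let $x$ be the input of the reference. Induction along the order for $x$ shows that every node holds $x$. So the protocol is correct.

Finally, there are $2dw^{d-1}$ pairs consisting of a lattice node and one of its bits. Exactly $2(d-1)w^{d-2}$ of them are compared with the reference, and the others are matched with each other. The cost is therefore at most $dw^{d-1}+(d-1)w^{d-2}$. $\square$

**Theorem 2.** *Let $d$ be the least integer with $\binom d{\lfloor d/2\rfloor}\ge M$. Then $\limsup_{n\to\infty}C_{AD}(n,M)/n\le d/2$. For $n\ge d^d$, a sequential protocol achieves*
$$
C_{AD}(n,M)\le\frac{n(d+5)}2=\frac n2\log M+\frac n4\log\log M+O(n).
$$

**Proof.** Apply Lemmas 2 and 4. For the first claim, let $n\to\infty$ and then $w\to\infty$. For the second, take $w=d$. The rate is then at most $(d+1)/2$, and $2d^{d-1}\log M\le2d^d\le2n$. Equation (3) gives the last expression. $\square$

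Appendix A shows that no sequential protocol improves the constant $\frac14$.

## 7 MEQ-AD($n,2^k$) with Polynomially Many Nodes

The lattice block is exponentially large in the input length. We now build a block for $k$-bit inputs that has at most $k^4$ nodes besides the reference.

As before, most input bits are compared with only one neighbor. Each node also sends the reference a short checksum. The checksums are designed so that, added over the network, they count the wrong bits. Computing a checksum requires a *key*, which is much shorter than the input, and the keys are verified recursively.

### 7.1 Splitting a Polynomial

The keys come from a device of Babai, Gál, Kimmel and Lokam [3], developed for private information retrieval by Beimel and Ishai [5]. Each monomial of a polynomial in two groups of variables is assigned to the side that knows most of its factors. The use of two binary vectors that differ in the positions of interest goes back to [7]. The checksum, a modular inner product with a key, is in the spirit of the induced matchings of [10].

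Let $t$ be odd, and put
$$
D=\binom{3t}t,\qquad J=\sum_{j<t/2}\binom{3t}j .
$$
Below, $S$ ranges over the $D$ subsets of $\{1,\dots,3t\}$ of size $t$, and $T$ ranges over the $J$ subsets of size less than $t/2$. For a vector $Y$ and a set $A$, write $Y^A=\prod_{i\in A}Y_i$.

Let $q\ge2$. Given bits $a=(a_S)$, residues $z=(z_T)$ in $\mathbb Z_q$, and a point $u\in\{0,1\}^{3t}$, define a polynomial over $\mathbb Z_q$ in the variables $Y_1,\dots,Y_{3t}$:
$$
F_u(Y)=\sum_S(2a_S-1)\sum_{T\subset S}(-1)^{|T|}\,u^{S\setminus T}\,Y^T\;+\;z_\emptyset+\sum_{T\ne\emptyset}z_T\,(u^T+Y^T).\tag{4}
$$
It is specified by $J$ coefficients, one for each monomial $Y^T$.

**Lemma 5.**

*(i) For each $u$, the bits $a$ and the coefficients of $F_u$ determine $z$.*

*(ii) If $u,v\in\{0,1\}^{3t}$ differ exactly on a set $S$ of size $t$, then*
$$(u-v)^S\,\big(F_u(v)-F_v(u)\big)\equiv2a_S-1\pmod q.$$

**Proof.** (i) Given $a$ and $u$, we can subtract the double sum from (4). In what remains, the coefficient of $Y^T$ is $z_T$ for every $T\neq\emptyset$. The constant term then gives $z_\emptyset$.

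(ii) The terms containing $z$ are symmetric in $u$ and $Y$, so they cancel in $F_u(v)-F_v(u)$. For any set $S'$ of size $t$, expand the product $(u-v)^{S'}$ and group the terms by whether they have fewer than $t/2$ factors from $v$ or fewer than $t/2$ factors from $u$. Since $t$ is odd,
$$
(u-v)^{S'}=\sum_{T\subset S'}(-1)^{|T|}u^{S'\setminus T}v^T-\sum_{T\subset S'}(-1)^{|T|}v^{S'\setminus T}u^T .
$$
Hence
$$F_u(v)-F_v(u)\equiv\sum_{S'}(2a_{S'}-1)(u-v)^{S'}.$$
Every $S'\ne S$ contains a coordinate where $u$ and $v$ agree, so only the term $S'=S$ survives. Multiplying by $(u-v)^S=\pm1$ gives the claim. $\square$

### 7.2 Shortening the Input

**Lemma 6.** *Let $t$ be odd, and let $B,\ell,k$ be positive integers with*
$$
B(D+J\ell)\le k,\qquad BD\,2^{3t-1}<2^\ell .
$$
*Suppose there is a block of size $N'$ and rate $\rho'$ for inputs of $k-BD$ bits. Then there is a block of size $2^{3t}N'$ and rate at most $\rho'+BD/2+\ell$ for inputs of $k$ bits.*

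**Proof.** Let $q=2^\ell$. Read a $k$-bit input $x$ as a triple $(a,z,y)$, where

- $a$ consists of $BD$ bits $a_{b,S}$, with $1\le b\le B$;
- $z$ consists of $BJ$ residues $z_{b,T}\in\mathbb Z_q$;
- $y$ consists of the remaining bits.

Let $F^x_{b,u}$ be the polynomial (4) formed from $(a_{b,S})_S$ and $(z_{b,T})_T$. The *key* $\varphi_u(x)$ lists the coefficients of $F^x_{1,u},\dots,F^x_{B,u}$, followed by $y$. It has exactly $k-BD$ bits. By Lemma 5(i), $a$ and $\varphi_u(x)$ together determine $x$. Thus the key takes the place of $(z,y)$ without adding any bits.

Write $u\oplus S$ for the point obtained from $u$ by flipping the coordinates in $S$. The *checksum* is
$$
\sigma_u(x)=\sum_{b}\sum_S a_{b,S}\,\big(u-(u\oplus S)\big)^S\,F^x_{b,u}(u\oplus S)\ \in\mathbb Z_q .
$$

Besides the reference, the nodes are the pairs $(u,j)$ with $u\in\{0,1\}^{3t}$ and $1\le j\le N'$. They make the following comparisons, all in parallel.

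1. For each $u$, the nodes $(u,1),\dots,(u,N')$ and the reference run the given block. Each of them uses $\varphi_u$ of its own input as its input to that block.
2. For each $j$, nodes $(u,j)$ and $(u\oplus S,j)$ compare the $B$ bits $a_{1,S},\dots,a_{B,S}$ of their inputs.
3. Each node $(u,j)$ compares $\sigma_u$ with the reference.

Per node, these cost at most $\rho'$, $BD/2$ and $\ell$ bits, respectively.

Suppose an input vector passes, and let $x=(a,z,y)$ be the input of the reference. Fix $j$, and let $x_u$ be the input of node $(u,j)$.

By item 1, $\varphi_u(x_u)=\varphi_u(x)$. In particular $F^{x_u}_{b,u}=F^x_{b,u}$ for all $b$ and $u$.

By item 2, the two ends of a link $e=\{u,u\oplus S\}$ hold the same bit in position $(b,S)$. Call this bit $a'_{b,e}$, and write $S(e)=S$.

Now add the checksums over $u$, and group the terms by links. Since $t$ is odd, $(v-u)^S=-(u-v)^S$. Lemma 5(ii) therefore gives
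$$
\begin{aligned}
\sum_u\sigma_u(x_u)&\equiv\sum_b\sum_{e=\{u,v\}}a'_{b,e}\,(u-v)^{S(e)}\big(F^x_{b,u}(v)-F^x_{b,v}(u)\big)\\
&\equiv\sum_{b,e}a'_{b,e}\,(2a_{b,S(e)}-1)\pmod q .
\end{aligned}
$$
The same computation applies to $\sum_u\sigma_u(x)$, with $a_{b,S(e)}$ in place of $a'_{b,e}$. By item 3 the two sums are equal, so
$$
\sum_{b,e}\big(a_{b,S(e)}-a'_{b,e}\big)\big(2a_{b,S(e)}-1\big)\equiv0\pmod q .
$$
Each summand is 0 if $a'_{b,e}=a_{b,S(e)}$, and is 1 otherwise. There are $BD\,2^{3t-1}<q$ summands, so all of them are 0.

Thus $x_u$ has the same part $a$ as $x$. It also has the same key, so $x_u=x$. This holds for all $u$ and $j$, and the block is correct. $\square$

### 7.3 The Recursion

**Lemma 7.** *There is an absolute constant $c$ such that, for every integer $k\ge1$, some block for $k$-bit inputs has size at most $k^4$ and rate at most $k/2+12\log k+c$.*

**Proof.** We use induction on $k$. Let $k_0$ be a sufficiently large constant, and put $c=k_0/2$. For $k<k_0$, take a single node that sends its input to the reference.

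For $k\ge k_0$, let $t$ be the largest odd integer with $2^{3t}\le k^{2/3}$, so that $2^{3t}>k^{2/3}/64$. Put
$$
\ell=\lfloor2\log k\rfloor,\qquad B=\Big\lfloor\frac k{D+J\ell}\Big\rfloor,\qquad k'=k-BD.
$$
Both $D$ and $J$ are at most $k^{2/3}$, so $B\ge1$ and $k'\ge BJ\ell\ge1$. Also $BD\,2^{3t-1}\le k^2/2<2^\ell$. Hence the conditions of Lemma 6 hold.

Let $H$ be the binary entropy function. The standard bounds on binomial coefficients give
$$D\ge \frac{2^{3tH(1/3)}}{3t+1},\qquad J\le2^{3tH(1/6)}.$$
Since $H(1/3)-H(1/6)>0.268$, we have $J/D=O(k^{-0.178}\log k)$. From $k<(B+1)(D+J\ell)$ we obtain
$$
k'<BJ\ell+D+J\ell\le\frac{kJ\ell}D+(1+\ell)k^{2/3}=O(k^{0.822}\log^2k).
$$
So $k'\le k^{5/6}$ once $k_0$ is large enough.

Apply Lemma 6 to the block for $k'$ given by the induction hypothesis. The new size is at most $k^{2/3}(k^{5/6})^4=k^4$. The new rate is at most
$$
\Big(\frac{k'}2+10\log k+c\Big)+\frac{k-k'}2+2\log k=\frac k2+12\log k+c.\qquad\square
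$$

**Theorem 3.** *For all $M\ge2$ and $n\ge\max\{2,(\log M)^5\}$,*
$$
C_{AD}(n,M)\le\frac n2\log M+12\,n\log\log M+O(n).
$$

**Proof.** Write the values as strings of $k=\lceil\log M\rceil\le2\log M$ bits. By Lemmas 2 and 7, the cost is at most $n(k/2+12\log k+c)+k^5$. Moreover $k^5\le32n$. $\square$

## 8 About MEQ-CD

Liang and Vaidya [12] showed that
$$C_{AD}(n,M)\le C_{CD}(n,M)\le C_{AD}(n,M)+n-2.$$
For the upper bound, the nodes forward their verdicts to node $n$. Consequently Theorems 1 and 3 hold for $C_{CD}$ as stated. So does the bound $\frac n2\log M+\frac n4\log\log M+O(n)$ of Theorem 2, for $n\ge d^d$.

## 9 Conclusion

When $n\ge(\log M)^5$, equality costs between $\frac12\log M+\frac16$ and $\frac12\log M+O(\log\log M)$ bits per node. For sequential protocols with $n\ge d^d$, the cost per node is $\frac12\log M+\frac14\log\log M$, up to an additive constant.

We have not determined the second-order term for unrestricted protocols. In particular, we do not know whether their excess per node must grow with $M$ in large networks. We claim no new upper bound for $n<(\log M)^5$.

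## References

[1] N. Alon, K. Efremenko and B. Sudakov. Testing equality in communication graphs. *IEEE Trans. Inform. Theory* 63, 2017. arXiv:1605.01658.

[2] N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *J. Eur. Math. Soc.* 15, 2013.

[3] L. Babai, A. Gál, P. Kimmel and S. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.* 33, 2003.

[4] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA* 32, 1946.

[5] A. Beimel and Y. Ishai. Information-theoretic private information retrieval: a unified construction. ECCC TR01-015, 2001.

[6] J. M. Berger. A note on error detection codes for asymmetric channels. *Information and Control* 4, 1961.

[7] B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan. Private information retrieval. *J. ACM* 45, 1998.

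[8] G. Cohen, H. Randriam and G. Zémor. Witness sets. arXiv:0902.0583.

[9] L. Esperet and J.-F. Raymond. Multiparty equality in the local broadcast model. arXiv:2510.09143.

[10] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[11] C. V. Freiman. Optimal error detection codes for completely asymmetric binary channels. *Information and Control* 5, 1962.

[12] G. Liang and N. Vaidya. Multiparty equality function computation in networks with point-to-point links. arXiv:1010.5497; *SIROCCO*, 2011.

[13] D. Lubell. A short proof of Sperner's lemma. *J. Combin. Theory* 1, 1966.

[14] W. P. Thurston. Conway's tiling groups. *Amer. Math. Monthly* 97, 1990.

## Appendix A. Optimality among Sequential Protocols

We keep the notation of Section 5, and give each link the weight $w_e=\log q_e\ge1$. A set $W$ of links at a node is a *witness* for $x$ if no other value agrees with $x$ on all of $W$. In a sequential protocol, the links from a node to earlier nodes form a witness, and on average they carry about half of the node's weight.

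Witness sets for binary codes were studied by Cohen, Randriam and Zémor [8]. Their upper bound loses a square-root factor, which is exactly the quantity at stake here. We therefore argue directly, with a weighted form of Lubell's random chain argument [13].

**Lemma 8.** *Fix a node $v$, and let $K=k+r_v$ be the total weight of its links. For each value $x$, choose a witness $W(x)$ at $v$. Let $\alpha(x)$ be its weight, and let $\bar\alpha$ be the average of $\alpha(x)$ over $x$. Then*
$$
r_v\ln2\ \ge\ \ln\frac{\sqrt k}{10}+\frac{K-2\bar\alpha}{2\sqrt k}-\frac K{3k}.
$$

**Proof.** For each link $e$ at $v$, choose a uniform symbol $Y_e$ from the range of $f_e$, and an exponential time $\tau_e$ of rate $w_e$. All these choices are independent. Since $M\ge2$, the set $W(x)$ is nonempty. So $\theta_x=\min_{e\in W(x)}\tau_e$ is exponential of rate $\alpha(x)$. Let $\mathcal E_x$ be the event that $Y_e=f_e(x)$ for every $e$ with $\tau_e\ge\theta_x$.

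These events are disjoint. Indeed, suppose $\mathcal E_x$ and $\mathcal E_y$ both occur, with $\theta_x\le\theta_y$. Every $e\in W(y)$ has $\tau_e\ge\theta_y\ge\theta_x$, so $f_e(x)=Y_e=f_e(y)$. Hence $x=y$.

Fix $x$ and write $\alpha=\alpha(x)$. Conditioning on $\theta_x=s$ gives
$$
Q_v\Pr[\mathcal E_x]=\int_0^\infty\alpha\,\mathrm e^{-\alpha s}\prod_{e\notin W(x)}\big(q_e-(q_e-1)\mathrm e^{-w_es}\big)\,ds .
$$
For $0<\beta\le1$, the numbers $2\beta$ and $2-\beta$ lie in $[\beta,2]$ and add up to $2+\beta$. By convexity,
$$2^w+\beta^w\ge(2\beta)^w+(2-\beta)^w\qquad\text{for } w\ge1.$$
Taking $\beta=\mathrm e^{-s}$ and $w=w_e$ shows that the factor for $e$ is at least $(2-\mathrm e^{-s})^{w_e}$. Therefore
$$
Q_v\Pr[\mathcal E_x]\ \ge\ I(x):=\int_0^\infty\alpha\,\mathrm e^{-\alpha s}g(s)\,ds,\qquad g(s)=(2-\mathrm e^{-s})^{K-\alpha}.
$$

Integration by parts gives
$$I(x)=1+\int_0^\infty \mathrm e^{-\alpha s}g'(s)\,ds,\qquad g'(s)=\frac{(K-\alpha)\,g(s)}{2\mathrm e^s-1}.$$
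Adding the two expressions for $I(x)$, we find
$$
2I(x)\ge\int_0^\infty\frac K{2\mathrm e^s-1}\,\mathrm e^{-\alpha s}g(s)\,ds .
$$

The function $\ln(2-\mathrm e^{-s})$ has value 0 and slope 1 at $s=0$, and its second derivative is at least $-2$ for $s\ge 0$. So it is at least $s-s^2$. Also $2\mathrm e^s-1<5$ for $s\le1$. We restrict the integral to $0\le s\le1/\sqrt k$, and use Jensen's inequality and $K\ge k$:
$$
I(x)\ge\frac K{10}\int_0^{1/\sqrt k}\mathrm e^{(K-2\alpha)s-Ks^2}\,ds\ge\frac{\sqrt k}{10}\exp\Big(\frac{K-2\alpha}{2\sqrt k}-\frac K{3k}\Big).
$$

Since the events $\mathcal E_x$ are disjoint, $\frac1M\sum_xI(x)\le Q_v/M=2^{r_v}$. Taking logarithms and using concavity completes the proof. $\square$

**Theorem 4.** *For all $n,M\ge2$, every sequential protocol costs at least*
$$
\frac n2\log M+\frac n4\log\log M-O\big(n+\sqrt{\log M}\big).
$$

**Proof.** Let $C$ be the cost, and put $\Delta=\sum_vr_v=2C-nk$. For each $x$, take an ordering as in the definition of a sequential protocol. At the first node, use all of its links as the witness for $x$. Their weight is at most $k+\Delta$. At every other node, use the links to earlier nodes. These latter witnesses contain each link exactly once, so their total weight is $C$.

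Write $K_v$ and $\bar\alpha_v$ for the quantities of Lemma 8 at node $v$. Then $\sum_vK_v=2C=nk+\Delta$ and $\sum_v\bar\alpha_v\le C+k+\Delta$. Summing Lemma 8 over all nodes gives
$$
\Delta\ln2\ \ge\ n\ln\frac{\sqrt k}{10}-\frac{k+\Delta}{\sqrt k}-\frac{nk+\Delta}{3k}.
$$
Hence
$$
\Delta\Big(\ln2+\frac1{\sqrt k}+\frac1{3k}\Big)\ \ge\ \frac n2\ln k-3n-\sqrt k .
$$
As $(\ln k)/\sqrt k$ is bounded for $k\ge1$, we obtain $\Delta\ge\frac n2\log k-O(n+\sqrt k)$. The theorem follows from $C=(nk+\Delta)/2$. $\square$
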